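# Guaranteed Privacy-Preserving Interval Observers for Bounded-Error LTI Systems: Exact Limits for Scalar Releases and Near-Optimal Design for Vector Releases

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guaranteed privacy requires interval estimates computed from adjacent data to be close to each other and to overlap. The available design certifies this through sufficient mixed-integer conditions within a fixed observer structure. We optimize instead over all causal mechanisms for a bounded-error linear time-invariant (LTI) plant, measuring accuracy by the width of the released interval. For a scalar release, we give a necessary and sufficient condition for a prescribed width, distance and overlap to be attainable at a given time. Three linear filters, found by second-order cone programming, and a max–min readout always suffice. For detectable plants, a finite-dimensional observer of this form approaches every achievable steady-state specification arbitrarily closely. For a release in $\mathbb R^p$, a semidefinite design has width and distance within a factor $O(\sqrt{\log N})$ of those of any measurable mechanism with the same horizon and overlap, where $N$ counts the scalar uncertainties over that horizon. By contrast, observers with data-independent widths can lose a factor of order $\sqrt p$.

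## I. Introduction

Operators of cyber-physical systems often publish aggregates of measurements supplied by individual agents. When the noise is known only to be bounded, the natural release is an interval certified to contain the aggregate. The interval should be narrow, yet depend only weakly on any one agent's data. This paper studies how far these requirements are compatible.

*Literature Review.* Differential privacy [2] has been applied to filtering [3], interval observers [4] and zonotopic estimators [5], in each case by randomization. Non-stochastic alternatives include volumetric privacy [6] and guaranteed privacy [7].

The closest work is that of Khajenejad and Martínez [1], whose privacy definition we adopt. Their main result [1, Theorem 4] selects the gains of an $\mathcal H_\infty$ interval observer through a mixed-integer semidefinite program. Its privacy conditions are only sufficient, and its optimality is relative to one observer structure. The overlap is evaluated after the design, and the adjacency radius is reduced if no overlap is certified. To our knowledge, no earlier work characterizes the attainable specifications or compares a design with all mechanisms.

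Several of our tools come from estimation without privacy. The duality between linear estimates and the modulus of continuity is classical in optimal recovery [8], [9]. Worst-case filtering and tight intervals based on impulse responses appear in [10], [11]. Our semidefinite program, and the use of its dual as a Gaussian prior, are taken from the work of Juditsky and Nemirovski on statistical estimation [12].

*Contributions.* We strengthen [1, Theorem 4] as follows.

1. For a scalar release, we characterize exactly the triples of width, distance and overlap that any causal mechanism can attain at a given time and adjacency radius. Each is attained with at most three linear filters (Theorem 1).
2. For a scalar release and a detectable plant, we determine the achievable steady-state region up to its boundary. We approach it with finite-dimensional observers computed from cone programs indexed by two integers (Theorem 2).
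3. For vector releases, we give a convex design within a factor $O(\sqrt{\log N})$ of every Borel measurable mechanism with the same horizon, with no loss in overlap or adjacency radius (Theorem 3).

Our observers have data-dependent widths. Every observer of the form used in [1] can be worse by a factor approaching two for scalar releases, and by a factor of order $\sqrt p$ for vector releases (Proposition 4).

## II. Preliminaries

*Notation.* Vector inequalities and the absolute value $|M|$ are entrywise. We write $M_i$ for the $i$-th row of $M$, $\|M\|_F$ for its Frobenius norm, $\sigma_{\max}(M)$ for its largest singular value, and $\mathbf 1$ for the vector of ones. An interval $[\underline z,\overline z]\subset\mathbb R^p$ has width vector $\overline z-\underline z\ge0$ and diameter $\|\overline z-\underline z\|_\infty$. The interval with center $c$ and width vector $d$ is written $c\pm d/2$.

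**Proposition 1** (cf. [8], [9]). For a row vector $G$, a matrix $H$ and $t\ge0$,
$$\max\{Gu:\|u\|_\infty\le2,\ \|Hu\|_2\le t\}=\min_h\big(2\|G-hH\|_1+t\|h\|_2\big).$$

*Proof.* The right side is $\inf_h\max_{\|u\|_\infty\le2}[(G-hH)u+t\|h\|_2]$. The cube is compact, so the minimax theorem allows us to exchange the two operations. The inner infimum is then $Gu$ if $\|Hu\|_2\le t$, and $-\infty$ otherwise. The minimum over $h$ is attained by coercivity if $t>0$, and by linear programming if $t=0$. ∎

**Proposition 2** ([12, Lemma 2.2], specialized to the cube). Let $G$ and $H$ have $N$ columns, and let $\rho>0$. The program
$$J=\min_{F,\nu}\ \mathbf 1^\top\nu+\rho^2\|F\|_F^2\quad\text{s.t.}\quad\begin{bmatrix}\operatorname{diag}(\nu)&(G-FH)^\top\\G-FH&I\end{bmatrix}\succeq0\tag{1}$$
is solvable. Moreover, $J=\operatorname{tr}(GSG^\top)$, where
$$S=Q-QH^\top(\rho^2I+HQH^\top)^{-1}HQ$$
for some $Q\succeq0$ whose diagonal entries are at most one.

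The matrix $S$ is a Schur complement satisfying $0\preceq S\preceq Q$. With $X=HQH^\top$, we have $HSH^\top=\rho^2X(\rho^2I+X)^{-1}$. Hence
$$S\succeq0,\qquad S_{ll}\le1\ \text{ for all } l,\qquad HSH^\top\preceq\rho^2I.\tag{2}$$

## III. Problem Formulation

### A. System Assumptions

The stacked dynamics of the agents are
$$x_{k+1}=Ax_k+Ww_k,\qquad y_k=Cx_k+Vv_k,\qquad z_k=\Gamma x_k,\tag{3}$$
with $x_k\in\mathbb R^n$, $y_k\in\mathbb R^m$, $z_k\in\mathbb R^p$, $w_k\in\mathbb R^{n_w}$ and $v_k\in\mathbb R^{n_v}$. The vectors $x_0,w_k,v_k$ lie in public intervals of widths $e_0,\delta_w,\delta_v$. We subtract the known response to the centers of these intervals, so that
$$|x_0|\le e_0/2,\qquad|w_k|\le\delta_w/2,\qquad|v_k|\le\delta_v/2.$$
If the plant is deliberately perturbed, as in [1], our results apply with the perturbed bounds.

The *record* at time $k$ is the stacked vector $Y=(y_k,\dots,y_0)$. A pair $(Y,z)$ is *admissible* if some trajectory has record $Y$ and $z_k=z$. After scaling each uncertainty by its half-width, the admissible pairs are
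$$(Y,z)=(Hu,Gu),\qquad u\in[-1,1]^{N_k},\qquad N_k=n+kn_w+(k+1)n_v,\tag{4}$$
where the matrices $H$ and $G$ depend on $k$ and $e_0$.

**Definition 1** (Framer). A *mechanism at time $k$* is a map $\mathcal M(Y)=[\underline z(Y),\overline z(Y)]$ defined on all of $\mathbb R^{m(k+1)}$. It is a *framer* if $z\in\mathcal M(Y)$ for every admissible $(Y,z)$.

### B. Guaranteed Privacy

Fix $\rho>0$. Two records are *adjacent* if $\|Y-Y'\|_2\le\rho$. In particular, every record is adjacent to itself.

**Definition 2** (Specification). Let $\beta,E,\delta\ge0$. A mechanism *meets* $(\beta,E,\delta)$ if it is a framer and, for all adjacent $Y,Y'$:

- *(width)* $\|\overline z(Y)-\underline z(Y)\|_2\le\beta$;
- *(distance)* $\|q-q'\|_2\le E$ for all $q\in\mathcal M(Y)$ and $q'\in\mathcal M(Y')$;
- *(overlap)* $\mathcal M(Y)\cap\mathcal M(Y')$ is nonempty and has diameter at least $\delta$.

The triple is *achievable in steady state* if, for every $e_0$, some mechanism meets it at each sufficiently large time.

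With $E=e^\epsilon$, the distance condition is weak $\epsilon$-guaranteed privacy. Together with the overlap condition, it is strong $(\epsilon,\delta)$-guaranteed privacy [1, Definition 6]. We quantify over all $e_0$ because the limiting bound of an input-to-state stable (ISS) observer does not depend on the initial uncertainty. Our accuracy measure is the released width itself, which [1] bounds through an $\mathcal H_\infty$ gain (see Remark 2).

**Problem 1.** Given (3) and $\rho$, determine which specifications can be met, and synthesize finite-dimensional observers that meet them.

## IV. Guaranteed Privacy-Preserving Interval Observer Design

The design has three steps.

**(i)** We describe a linear filter by its error width and its sensitivity to adjacent data, and realize it with finite memory.

**(ii)** We combine three filters through a static readout that enforces all the conditions of Definition 2.

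**(iii)** We follow chains of adjacent records to show that no mechanism does better.

We take $p=1$ until Section IV-E.

### A. Framer Structure

A *$(d,s)$-estimate* is a linear function $\hat z$ of the record such that $|z-\hat z(Y)|\le d/2$ for admissible pairs and $|\hat z(Y)-\hat z(Y')|\le s$ for adjacent records. Define the modulus
$$\omega_k(t;e_0)=\max\{z-z':(Y,z),(Y',z')\text{ admissible},\ \|Y-Y'\|_2\le t\rho\}.$$
For a row vector $h=[h_0\ \cdots\ h_k]$ with $h_i\in\mathbb R^{1\times m}$, put
$$g_0=\Gamma-h_0C,\qquad g_i=g_{i-1}A-h_iC,$$
$$D_k(h;e_0)=|g_k|e_0+\sum_{i<k}|g_iW|\delta_w+\sum_{i\le k}|h_iV|\delta_v.$$

**Lemma 1.** The function $hY$ is a $(D_k(h;e_0),\rho\|h\|_2)$-estimate, and
$$\omega_k(t;e_0)=\min_h\big(D_k(h;e_0)+t\rho\|h\|_2\big).\tag{5}$$

*Proof.* Repeated substitution of (3) gives
$$z_k-hY=g_kx_0+\sum_{i<k}g_iWw_{k-1-i}-\sum_{i\le k}h_iVv_{k-i}.\tag{6}$$
This proves the error bound and shows that $D_k(h;e_0)=2\|G-hH\|_1$. The sensitivity bound is the Cauchy–Schwarz inequality. Differences of points of $[-1,1]^{N_k}$ fill $[-2,2]^{N_k}$, so (5) follows from Proposition 1. ∎

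Each $g_i$ is affine in $h$, so (5) is a second-order cone program. It also shows that $\omega_k$ is concave and nondecreasing in $t$.

### B. Observer Input-to-State Stability

Suppose that $(A,C)$ is detectable. Fix any $L$ for which $\Phi=A-LC$ is Schur, and run
$$\hat x_{k+1}=\Phi\hat x_k+Ly_k,\qquad\hat x_0=0.$$
Solving the error recursion gives $x_k\in\hat x_k\pm\bar e_k/2$, where
$$\bar e_k=|\Phi^k|e_0+\bar e_\infty,\qquad\bar e_\infty=\sum_{i\ge0}\big(|\Phi^iW|\delta_w+|\Phi^iLV|\delta_v\big).$$
This state framer is ISS: its width is an exponentially decaying term in $e_0$ plus a linear term in the noise widths (cf. [11]). Fix
$$\mu>\max\Big\{\|\bar e_\infty\|_\infty,\ \rho\sum_{i\ge0}\sigma_{\max}(\Phi^iL)\Big\}.$$
For each $e_0$ there is a time $K_0$ such that, for $k\ge K_0$,
$$|x_k-\hat x_k|\le\tfrac\mu2\mathbf 1,\qquad\|\hat x_k(Y)-\hat x_k(Y')\|_2\le\mu.\tag{7}$$
The first bound holds along all trajectories, and the second for all adjacent records.

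For a window length $T$ and $h=[h_0\ \cdots\ h_T]$, define the *window filter*
$$\hat z_k=\sum_{i=0}^Th_iy_{k-i}+g_T\hat x_{k-T}.\tag{8}$$
It is time-invariant. All filters with the same window share the state $(\hat x_{k-T},y_{k-T},\dots,y_{k-1})$, of dimension $n+mT$.

**Lemma 2.** For every $e_0$ and every $k\ge T+K_0$, the filter (8) is a $(d(h),s(h))$-estimate with
$$d(h)=D_T(h;\mu\mathbf 1),\qquad s(h)=\rho\|h\|_2+\mu\|g_T\|_1.\tag{9}$$
Moreover, for $t\ge0$,
$$\min_h\big(d(h)+ts(h)\big)=\omega_T(t;(1+t)\mu\mathbf 1),\tag{10}$$
$$\omega(t):=\inf_T\omega_T(t;(1+t)\mu\mathbf 1)=\lim_{T\to\infty}\omega_T(t;(1+t)\mu\mathbf 1)=\sup_{e_0}\limsup_{k\to\infty}\omega_k(t;e_0).\tag{11}$$
In particular, $\omega$ does not depend on $L$ or $\mu$.

*Proof.* Apply (6) on the window $[k-T,k]$. The error of (8) is the right side of (6) with horizon $T$, with $x_0$ replaced by $x_{k-T}-\hat x_{k-T}$. Together with (7), this gives (9).

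Next, $d(h)+ts(h)=D_T(h;(1+t)\mu\mathbf 1)+t\rho\|h\|_2$, so (10) follows from (5).

By linearity, a $(d,s)$-estimate at time $k$ forces $\omega_k(t;e_0)\le d+ts$. Applying this to every window filter gives $\limsup_k\omega_k(t;e_0)\le\omega(t)$ for every $e_0$. For $e_0=(1+t)\mu\mathbf 1$, every term of the sequence is at least $\omega(t)$ by definition. This proves (11). ∎

### C. Guaranteed Privacy-Preserving Mechanism

For $p=1$, a framer meets $(\beta,E,\delta)$ if and only if
$$\overline z(Y)-\underline z(Y)\le\beta,\qquad\delta\le\overline z(Y)-\underline z(Y')\le E\quad\text{for all adjacent }Y,Y'.\tag{12}$$
Taking $Y'=Y$ shows that $\delta\le\min\{\beta,E\}$ is necessary, and that $\beta$ may be replaced by $\min\{\beta,E\}$. Two intervals of width at most $\beta$ that overlap by $\delta$ span at most $2\beta-\delta$. Thus $E$ may then be replaced by $\min\{E,2\beta-\delta\}$. It therefore suffices to treat *normalized* specifications:
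$$0\le\delta\le\beta\le E\le2\beta-\delta.\tag{13}$$

Define $c_{-1}=\delta$ and, for integers $r\ge0$,
$$c_{2r}=\beta+r(E-\delta),\qquad c_{2r+1}=E+r(E-\delta).\tag{14}$$
Let $\ell(t)=\frac{E+\delta}2+t\,\frac{E-\delta}2$. By (13), for all $j\ge0$,
$$c_{j+1}-c_{j-1}=E-\delta,\qquad c_j-c_{j-1}\le\beta-\delta,\qquad\ell(j)\le c_j,\tag{15}$$
and $\ell(j)=c_j$ when $j$ is odd.

Let $\hat z^a$ be a $(d_a,s_a)$-estimate for $a=1,2,3$. For an integer $r\ge0$, consider the constraints
$$\begin{aligned}d_1+(2r-1)s_1&\le c_{2r-1},&\qquad2d_1&\le E+\delta,\\ d_2+2r\,s_2&\le c_{2r},\\ d_3+(2r+1)s_3&\le c_{2r+1},&2s_3&\le E-\delta.\end{aligned}\tag{16}$$
When $r=0$, the first estimate and the first line are omitted. The proposed readout is
$$\begin{gathered}\varphi_j(Y)=\min_a\big(\hat z^a(Y)+d_a/2+js_a\big),\\ \underline z(Y)=\sup_{j\ge0}\big(\varphi_j(Y)-c_j\big),\qquad\overline z(Y)=\delta+\sup_{j\ge0}\big(\varphi_j(Y)-c_{j-1}\big).\end{gathered}\tag{17}$$
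These envelopes are in the spirit of McShane's extension formula [13].

**Proposition 3** (Framer and Privacy Properties). Under (13) and (16), the mechanism (17) meets $(\beta,E,\delta)$. Given the estimates, it can be evaluated with a fixed number of arithmetic, comparison and rounding operations.

*Proof.* On each parity class of $j$, the expressions maximized in (17) are minima of at most three affine functions of $j$. One of these has slope $s_3-(E-\delta)/2\le0$. Each supremum is therefore finite. It is attained at the first element of a class, or at an element of that class next to a crossing of two of the affine functions. This proves the claim about evaluation.

Suppose $r\ge1$. By (16), the line $d_1+ts_1$ is at most $\ell(t)$ at $t=0$ and at $t=2r-1$, hence between these points. For any $r$, the line $d_3+ts_3$ is at most $\ell(t)$ for $t\ge2r+1$. The second estimate covers $j=2r$. Thus $\min_a(d_a+js_a)\le c_j$ for every $j\ge0$. It follows that
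$$z\le\varphi_0(Y),\qquad\varphi_j(Y)\le z+c_j\qquad\text{for admissible }(Y,z).\tag{18}$$
The sensitivity bounds also give
$$\varphi_j(Y)\le\varphi_{j+1}(Y')\qquad\text{for adjacent }Y,Y'.\tag{19}$$

*Framer property.* By (18), $\underline z(Y)\le z\le\varphi_0(Y)\le\overline z(Y)$.

*Width.* By (15), $\overline z(Y)-\underline z(Y)\le\delta+\sup_j(c_j-c_{j-1})\le\beta$.

*Overlap.* By (19),
$$\overline z(Y')\ge\delta+\sup_{j\ge0}\big(\varphi_{j+1}(Y')-c_j\big)\ge\delta+\underline z(Y).$$

*Distance.* By (19) and (15),
$$\underline z(Y')\ge\sup_{j\ge0}\big(\varphi_{j+1}(Y')-c_{j+1}\big)\ge\sup_{j\ge0}\big(\varphi_j(Y)-c_{j-1}\big)-(E-\delta)=\overline z(Y)-E.$$
Hence (12) holds. ∎

The next lemma explains why three estimates are enough.

**Lemma 3.** Assume (13), and let $j_0$ be odd. Suppose that for each $0\le j\le j_0$ we are given a $(d^{(j)},s^{(j)})$-estimate with $d^{(j)}+js^{(j)}\le c_j$, and that $2s^{(j_0)}\le E-\delta$. Then (16) holds for some $r$ with estimates from this family.

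*Proof.* Let $2r+1$ be the least odd $j$ with $2s^{(j)}\le E-\delta$. The estimates indexed by $2r$ and $2r+1$ satisfy the last two lines of (16). If $r\ge1$, take $j=2r-1$. Minimality gives $2s^{(j)}>E-\delta$, so $d^{(j)}\le\ell(j)-js^{(j)}\le\ell(0)$. This estimate satisfies the first line. ∎

**Theorem 1** (Exact Feasibility). Let $p=1$. Fix $k$, $e_0$ and a normalized specification. With no assumption on $(A,C)$, the following are equivalent.

(i) Some mechanism meets $(\beta,E,\delta)$ at time $k$.

(ii) $\omega_k(j;e_0)\le c_j$ for every integer $j\ge0$.

(iii) For some $r\ge0$, there are $h^1,h^2,h^3$ satisfying (16) with $d_a=D_k(h^a;e_0)$ and $s_a=\rho\|h^a\|_2$.

In that case, (17) with $\hat z^a=h^aY$ meets the specification.

*Proof.* (i)⇒(ii). Let $(Y,z)$ and $(Y',z')$ be admissible, with $\|Y-Y'\|_2\le j\rho$. Subdivide the segment between the records into a chain $Y=Y^0,\dots,Y^j=Y'$ whose consecutive terms are adjacent. By (12),
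$$\overline z(Y^i)\le\underline z(Y^{i+1})+E\le\overline z(Y^{i+2})+E-\delta.$$
With $r=\lfloor j/2\rfloor$, this gives
$$z\le\overline z(Y^0)\le\overline z(Y^{2r})+r(E-\delta).$$
If $j=2r$, then $\overline z(Y^{2r})\le\underline z(Y')+\beta\le z'+\beta$. If $j=2r+1$, then $\overline z(Y^{2r})\le\underline z(Y')+E\le z'+E$. In both cases $z-z'\le c_j$.

(ii)⇒(iii). Choose an odd $j_0$ such that $j_0\rho$ is at least the Euclidean diameter of the set of admissible records. Then $\omega_k(j_0;e_0)=2\|G\|_1=D_k(0;e_0)$. Use $h=0$, whose sensitivity is zero, at $j_0$. For each $j<j_0$, use a minimizer of (5) with $t=j$. Lemma 3 now applies.

(iii)⇒(i). This follows from Lemma 1 and Proposition 3. ∎

**Remark 1.** The equivalence of (i) and (ii) holds for any plant, linear or not, whose admissible values of $z$ form a nonempty bounded set. In that case the modulus is defined with a supremum. The proof of necessity is unchanged. For sufficiency, use
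$$\varphi_j(Y)=\sup\{z':(Y',z')\text{ admissible},\ \|Y'-Y\|_2\le j\rho\}$$
in (17), with $\sup\emptyset=-\infty$. Both endpoints are finite, and (18) and (19) hold.

### D. Optimal Guaranteed Private Observer Synthesis

**Theorem 2** (Optimal Steady-State Synthesis). Let $p=1$, let $(A,C)$ be detectable, and let $(\beta,E,\delta)$ be normalized.

(i) If the specification is achievable in steady state, then
$$\omega(2r)\le\beta+r(E-\delta),\qquad\omega(2r+1)\le E+r(E-\delta)\qquad\text{for all integers }r\ge0.\tag{20}$$

(ii) If (20) holds, then for every $\eta>0$ there are $T$ and $r$ for which (16), with $d_a=d(h^a)$ and $s_a=s(h^a)$ as in (9), is feasible for the specification $(\beta+\eta,E+\eta,\delta)$.

(iii) Any feasible point in (ii) defines, through (8) and (17), a time-invariant observer of order $n+mT$. For every $e_0$, it meets $(\beta+\eta,E+\eta,\delta)$ at all times $k\ge T+K_0$.

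*Proof.* (i) Fix $j$ and take $e_0=(1+j)\mu\mathbf 1$. The specification is met at some time $T$. By (11) and Theorem 1, $\omega(j)\le\omega_T(j;e_0)\le c_j$.

(ii) The relaxed specification is normalized, and its thresholds (14) are at least $c_j+\eta$. Since $c_j/j\to(E-\delta)/2$, we can choose an odd $j_0$ with
$$2(c_{j_0}+\eta)\le j_0(E+\eta-\delta).$$
By the limit in (11), there is a single $T$ such that
$$\omega_T(j;(1+j)\mu\mathbf 1)\le c_j+\eta\qquad\text{for all }j\le j_0.$$
By (10), for each such $j$ there is a window filter with $d^{(j)}+js^{(j)}\le c_j+\eta$. Since $d^{(j_0)}\ge0$, the last one satisfies $2s^{(j_0)}\le E+\eta-\delta$. Apply Lemma 3 to the relaxed specification.

(iii) Combine Lemma 2 and Proposition 3. ∎

For fixed $T$ and $r$, conditions (13) and (16) are second-order cone constraints jointly in $(h^1,h^2,h^3,\beta,E,\delta)$. Any one of $\beta,E,\delta$ can therefore be optimized with the other two prescribed. Under (20), enumeration of $(T,r)$ terminates for every $\eta>0$, although we give no a priori bound on when.

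Before time $T+K_0$, the interval $\Gamma\hat x_k\pm|\Gamma|\bar e_k/2$ is a valid framer. As with strong privacy in [1], Theorem 2 makes no privacy claim during this transient. Theorem 1 decides what is possible at those times.

**Remark 2.** The $\mathcal H_\infty$ level in [1] concerns the state framers, which are not released. Our release places no constraint on them. Whenever the non-private program of [1, Section V] is feasible, its state framers can be run alongside (17). That program has fewer constraints than the private one, so its attenuation level is no larger than that of [1, Theorem 4].

### E. Vector-Valued Releases

Let $p$ be arbitrary. Fix $\delta\ge0$, a horizon $T$ and a design width $e_0$. Let $H$, $G$ and $N=N_T$ be as in (4).

We use two filters. The rows of $F^0$ solve the linear programs
$$d_i=\min_h2\|G_i-hH\|_1,\qquad i=1,\dots,p.$$
The matrix $F$ comes from a solution $(F,\nu)$ of (1). Set
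$$\hat z^0=F^0Y,\qquad\hat z=FY,\qquad b=\sqrt{\mathbf 1^\top\nu},\qquad s_i=\rho\|F_i\|_2.$$
With $\iota=(1,0,\dots,0)^\top$, define the intervals
$$\mathcal X(Y)=\hat z^0\pm d/2,\qquad\mathcal C(Y)=\hat z\pm(s+\delta\iota)/2.$$
The first provides correctness, and the second provides overlap. We release
$$\mathcal M(Y)=\begin{cases}\text{the smallest interval containing }\mathcal X(Y)\cup\mathcal C(Y),&\text{if }\operatorname{dist}(\hat z,\mathcal X(Y))\le b,\\ \mathcal C(Y),&\text{otherwise},\end{cases}\tag{21}$$
where the distance is Euclidean.

**Theorem 3** (Near-Optimal Vector Synthesis). Let $\beta_*=\|d\|_2+\sqrt{10J}+\delta$.

(i) The mechanism (21) meets $(\beta_*,2\beta_*,\delta)$ at time $T$.

(ii) Suppose $(A,C)$ is detectable and the design width is $\mu\mathbf 1$. Implement each row of $F^0$ and $F$ as a window filter (8). Increase $s_i$ by $\mu\|(g_T)_i\|_2$, where the matrix $g_T$ is computed row by row from $F$. The resulting time-invariant observer has order $n+mT$. For every initial width, it meets $(\beta_*,2\beta_*,\delta)$ at all times $k\ge T+K_0$.

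(iii) If any Borel measurable mechanism meets $(\beta,E,\delta)$ at time $T$ for the design width, then
$$\beta_*\le\big(2+14\sqrt{\ln(40N)}\big)\min\{\beta,E\}.$$

*Proof.* (i) The constraint in (1) says that $(G-FH)^\top(G-FH)\preceq\operatorname{diag}(\nu)$. Hence
$$\|(G-FH)u\|_2\le b\ \text{ for }u\in[-1,1]^N,\qquad\|G-FH\|_F\le b.\tag{22}$$
For an admissible pair, $z\in\mathcal X(Y)$ and $\|z-\hat z\|_2\le b$. The first case of (21) then applies, so $\mathcal M$ is a framer.

For adjacent records, $|\hat z(Y)-\hat z(Y')|\le s$. Thus $\mathcal C(Y)\cap\mathcal C(Y')$ is nonempty and has width at least $\delta$ in its first coordinate.

In the first case of (21), the $i$-th width is at most $d_i+\operatorname{dist}(\hat z_i,\mathcal X_i)+s_i+\delta\iota_i$, where $\mathcal X_i$ is the $i$-th factor of $\mathcal X(Y)$. In either case, the width vector has norm at most
$$\|d\|_2+b+\|s\|_2+\delta.\tag{23}$$
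Since $b^2+\|s\|_2^2=J$, this is at most $\beta_*$. Intervals of adjacent records share a point, so any two of their elements are at distance at most $2\beta_*$.

(ii) By (6) and (7), for $k\ge T+K_0$ the errors of the window filters are $(G-F^0H)u$ and $(G-FH)u$ for some $u\in[-1,1]^N$. The bounds $d$ and $b$ therefore remain valid. The enlarged $s$ is a valid sensitivity bound by (7).

The columns of $G-FH$ associated with the initial state form the matrix $\mu g_T/2$. By (22), $\mu\|g_T\|_F\le2b$. The Cauchy–Schwarz inequality now gives
$$b+\|s\|_2\le3b+\rho\|F\|_F\le\sqrt{10J}.$$
So (23) is still at most $\beta_*$, and the argument of (i) applies.

(iii) Let $e(Y)$ be the width vector of the competing mechanism, and put $B=\min\{\beta,E\}$. Taking $Y'=Y$ in Definition 2 gives $\|e(Y)\|_2\le B$ and $\delta\le B$.

The interval released at $Y=0$ contains $\pm Gu$ whenever $\|u\|_\infty\le1$ and $Hu=0$. Proposition 1 with $t=0$ gives $e(0)\ge d$, so $\|d\|_2\le B$.

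It remains to bound $J$. Take $S$ from Proposition 2, and let
$$u=\sigma S^{1/2}\xi,\qquad\xi\sim\mathcal N(0,I_N),\qquad\sigma^{-2}=2\ln(40N).$$
Note that $\sigma\le3/8$. By (2), each $u_l$ has variance at most $\sigma^2$. A standard normal variable exceeds $t\ge0$ in absolute value with probability at most $e^{-t^2/2}$. Therefore
$$\mathbb P(\|u\|_\infty>1)\le Ne^{-1/(2\sigma^2)}=1/40.$$

Fix an index $i$ with $a_i=S^{1/2}G_i^\top\ne0$. Reflect $\xi$ in the hyperplane orthogonal to $a_i$:
$$\tau=\frac{a_i^\top\xi}{\|a_i\|_2},\qquad u'=\sigma S^{1/2}\Big(\xi-2\tau\frac{a_i}{\|a_i\|_2}\Big).$$
Then $u'$ has the same law as $u$, and $\tau$ is standard normal. By (2),
$$\|Hu-Hu'\|_2\le2\sigma\rho|\tau|,\qquad|G_iu-G_iu'|=2\sigma|\tau|\,\|a_i\|_2.$$

Consider the event that $u,u'\in[-1,1]^N$ and $2/3\le|\tau|\le4/3$. The condition on $\tau$ has probability $0.322\ldots$, so the event has probability at least $0.3-2/40=1/4$.

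On this event, $Hu$ and $Hu'$ are adjacent. Their released intervals intersect, and they contain $Gu$ and $Gu'$, respectively. Hence
$$e_i(Hu)+e_i(Hu')\ge\tfrac43\sigma\|a_i\|_2,\qquad\text{and so}\qquad e_i(Hu)^2+e_i(Hu')^2\ge\tfrac89\sigma^2\|a_i\|_2^2.$$
Taking expectations yields $\mathbb E[e_i(Hu)^2]\ge\sigma^2\|a_i\|_2^2/9$, which also holds when $a_i=0$. The random vector $u$ is the same for every $i$, so summation gives
$$B^2\ge\frac{\sigma^2}9\operatorname{tr}(GSG^\top)=\frac J{18\ln(40N)}.$$
Thus $\sqrt{10J}\le14\sqrt{\ln(40N)}\,B$. Adding the bounds on $\|d\|_2$ and $\delta$ completes the proof. ∎

## V. Accuracy Analysis

We first quantify the unavoidable cost of privacy for a scalar release.

**Corollary 1.** Let $p=1$, let $(A,C)$ be detectable, and fix $\delta\ge0$. Over all specifications $(\beta,E,\delta)$ that are achievable in steady state,
$$\inf\beta=\sup_{j\ge0}\frac{\omega(j)+j\delta}{j+1},\qquad\inf E=\sup_{r\ge0}\frac{\omega(2r+1)+r\delta}{r+1},$$
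where $j$ and $r$ range over the integers.

*Proof.* When $E$ is free, we may take $E=2\beta-\delta$. Then (20) becomes $\omega(j)\le(j+1)\beta-j\delta$ for all $j$. When $\beta$ is free, we may take $\beta=E$. The even conditions in (20) then follow from the odd ones by monotonicity. Both suprema are at least $\delta$, so these specifications are normalized. Theorem 2 gives the result. ∎

The term $j=0$ in the first formula is the optimal width without privacy. The remaining terms measure what the overlap requirement adds.

We next show the cost of restricting the observer structure. For any gains and perturbation factor, the intervals of [1] have a center that is affine in the record and a width that does not depend on it.

**Proposition 4.** Consider the plant $x_{k+1}=w_k$, $y_k=x_k$, at any time $k\ge1$.

(i) Let $n=p=1$, $\Gamma=1$, $|w_k|\le1/2$ and $0\le\delta\le1$. The specification $((1+\delta)/2,1,\delta)$ can be met for every $\rho$. Any framer with affine center and constant width that satisfies the overlap condition has width at least $\rho/(1+\rho)$. The ratio of these widths tends to two as $\rho\to\infty$ and $\delta\to0$.

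(ii) Let $n=p$ be a power of two, let $p\Gamma$ be a Hadamard matrix, and let $|w_k|\le\mathbf 1$ and $\rho=2\sqrt p$. Theorem 3, with any $T\ge1$, gives $\beta_*\le\sqrt{10}+\delta$. Any mechanism with data-independent widths that meets $(\beta,E,\delta)$ has $\min\{\beta,E\}\ge\sqrt p$.

*Proof.* (i) Release the smallest interval containing $[-\delta/2,\delta/2]$ and the projection of $y_k$ onto $[-1/2,1/2]$. This meets the specification. Now consider an affine center whose coefficient on $y_k$ is $h$, with constant width $\beta$. The framer property requires $\beta\ge|1-h|$, and overlap requires $\beta\ge\rho|h|$. Hence $1\le\beta+\beta/\rho$.

(ii) Here $d=0$ and $\Gamma^\top\Gamma=I/p$. In (1), take $F=0$, with $\nu_l=1/p$ on the coordinates of the latest disturbance and $\nu_l=0$ elsewhere. This shows that $J\le1$.

Admissible records that differ only in $y_k$ are adjacent. Among them, each coordinate of $z_k$ takes both values $1$ and $-1$. Two intersecting intervals of equal width that contain these values each have width at least one. The width vector therefore has norm at least $\sqrt p$. ∎

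## VI. Illustrative Example

Consider the five-firm market of [1, Section VI]. Here $A=0.84I+0.16P$, where $P$ is a cyclic permutation matrix. Further, $C=W=V=I$, $\delta_w=\delta_v=\mathbf 1$, $\Gamma=\mathbf 1^\top$ and $\rho=1$.

The modulus can be computed by hand. Write $a_+=\max\{a,0\}$, and take the difference of two trajectories, with $z_k=5\zeta$. Since $\mathbf 1^\top A=\mathbf 1^\top$, we have $z_{k-i}\ge5(\zeta-i)$. Hence
$$\|y_{k-i}\|_2^2\ge5(\zeta-i-1)_+^2.$$
For $k\ge\zeta$, all these bounds are attained by the difference trajectory $x_{k-i}=(\zeta-i)_+\mathbf 1$, $y_{k-i}=(\zeta-i-1)_+\mathbf 1$. Consequently, for every $e_0$ and every $k\ge1+t/\sqrt5$,
$$\omega_k(t;e_0)=\omega(t)=5\zeta,\qquad\text{where }\zeta\ge1\text{ solves }\ 5\sum_{i\ge1}(\zeta-i)_+^2=t^2.$$
In particular, $\omega(t)=5+\sqrt5\,t$ on $[0,\sqrt5]$, and $\omega(3)=(15+\sqrt{65})/2$.

For $k\ge3$, any specification that is met therefore has $\beta\ge5$ and $E\ge5+\sqrt5\approx7.236$. In particular, the level $e^\epsilon=3$ stated for this example in [1] cannot be attained by any framer of this plant. For every $\delta\le5-\sqrt5$, including the value $0.1$ used there, the interval $\mathbf 1^\top y_k\pm5/2$ (in centered coordinates) attains both lower bounds.

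The nonlinear readout helps when more overlap is requested. Fix $E=5+\sqrt5$ and leave the width free, so that $\beta=E$. By Theorem 1 and the concavity and monotonicity of $\omega_k$, the largest overlap at each time $k\ge3$ is
$$\delta=2\omega(1)-\omega(3)\approx2.941.$$
A framer with affine center, constant width $d$ and sensitivity $s$ must satisfy $d+ts\ge\omega_k(t;e_0)$ for all $t\ge0$. The distance condition requires $d+s\le\omega(1)$. Together these force $d=5$ and $s=\sqrt5$, so its overlap is only $5-\sqrt5\approx2.764$.

## VII. Conclusion and Future Work

For scalar releases, guaranteed privacy is governed exactly by the values of a modulus of continuity at integer multiples of the adjacency radius. Three linear filters attain this limit at any given time, and for detectable plants a finite-dimensional observer approaches it in steady state. For vector releases, a convex design is within a factor $O(\sqrt{\log N})$ of every measurable mechanism with the same horizon. Two questions remain open: whether this factor can be made constant by an efficient design, and how long a window is needed for a given steady-state tolerance.
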